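# ONE MEAN CONSTRAINT MAKES DISTRIBUTIONALLY ROBUST MULTIPRODUCT PRICING ON A FINITE SUPPORT NP-HARD: SHARP LOWER BOUNDS UNDER ETH AND SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of distributionally robust pricing of $K$ products under a pure characteristics demand model with $\nu$ possible tastes. Jiang, Sun and Chen solve this problem by enumerating up to $(K+1)^\nu$ purchase patterns. We show that enumeration is essentially unavoidable even if the ambiguity set consists of one inequality on the mean of one taste coefficient. In that case the problem is NP-hard with two product characteristics. With three characteristics, the exponential time hypothesis (ETH) forces the exponent of the running time to be linear in $\nu$ when $\nu$ is fixed, and linear in $K$ when $K$ is fixed. Enumeration matches both bounds up to a constant factor in the exponent. With two characteristics and a fixed number $d$ of moment inequalities, the strong exponential time hypothesis (SETH) implies that the optimal exponent of $1/\varepsilon$ for reaching accuracy $\varepsilon$ is exactly $d$. With one characteristic and one mean constraint, the problem is solvable in polynomial time. All results concern linear utility with a unit price coefficient, linear profit, and a price box whose lower bounds are the costs. The lower bounds follow from a construction in which the Lagrange multiplier of the moment constraints is the input of a max–min circuit.

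**Key words.** pure characteristics demand model, distributional robustness, moment constraint, computational complexity, exponential time hypothesis

**MSC codes.** 90C15, 90C33, 90C60

## 1. Introduction.

In the pure characteristics demand model [2], each consumer buys a product of highest utility. Pang, Su and Lee [16] formulated pricing under this model as a program with complementarity constraints. Jiang, Sun and Chen [14] replaced the known taste distribution by a moment-based ambiguity set. For a finite support, they dualized the moment constraints, split the price set into at most $(K+1)^\nu$ blocks, and solved one subproblem on each block [14, Proposition 5.1]. For ten products they turned to an alternating heuristic.

There is reason to hope for a much faster exact method. With one moment constraint, the dual has a single multiplier, and some worst-case distribution has at most two atoms. With no moment constraint, the problem is easy (Lemma 2.2). In this paper, we show that one constraint already makes it hard.

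We first fix the setting. The target firm sells products $1,\dots,K$, and rivals sell products $K+1,\dots,m$ at fixed prices. Product $j$ has characteristics $x_j\in\mathbb R^\ell$. A consumer with taste $\xi\in\Xi=\{\xi^1,\dots,\xi^\nu\}\subset\mathbb R^\ell_+$ has utility

$$u_j(p_j,\xi)=\xi^\top x_j-p_j \tag{1.1}$$

for product $j$, and utility $0$ for buying nothing. The firm has costs $c_j>0$ and chooses $p\in\mathcal P=\prod_{j\le K}[c_j,\bar p_j]$. Its margin is $p_j-c_j$ on product $j\le K$ and $0$ on every other option. As in [14], the profit $H(p,\xi)$ is the largest margin among the utility-maximizing options. It is upper semicontinuous in $p$.

Given $\Psi:\Xi\to\mathbb R^d$, let $\mathcal F$ be the set of distributions $F$ on $\Xi$ with $\mathbb E_F[\Psi(\xi)]\le0$. We assume $\mathcal F\neq\emptyset$ and consider

$$\text{(P)}\qquad v^*:=\max_{p\in\mathcal P}\vartheta(p),\qquad \vartheta(p):=\min_{F\in\mathcal F}\mathbb E_F[H(p,\xi)].$$

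We speak of a *mean constraint* when $d=1$ and $\Psi(\xi)=\xi_1-\mu$. Problem (P) is a special case of the model in [14], so our lower bounds apply to that model. Put

$$\varphi(p,\Lambda):=\min_{1\le i\le\nu}\{H(p,\xi^i)+\Lambda^\top\Psi(\xi^i)\},\qquad \Phi(\Lambda):=\max_{p\in\mathcal P}\varphi(p,\Lambda).$$

Linear programming duality gives $\vartheta(p)=\max_{\Lambda\ge0}\varphi(p,\Lambda)$, and hence $v^*=\max_{\Lambda\ge0}\Phi(\Lambda)$.

Several related pricing problems are known to be hard. Guruswami et al. [10] proved APX-hardness of unit-demand pricing for a known distribution. Chalermsook et al. [3] obtained hardness with few attributes, for a known distribution and a choice model based on consideration sets. The closest robust result is that of Babaioff et al. [1], who proved strong inapproximability when all marginal distributions are given. Written as moment problems, these instances have a number of constraints that grows with the input. We know of no earlier hardness result for (P) with $d$ fixed.

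Encoding many bits in one scalar by repeated folding is a known device; see Telgarsky [19] and Li, Liu and You [15]. Sugishita and Carvalho [18] used digit extraction to prove NP-hardness of bilevel linear and pricing problems with one upper-level variable. There, a general lower-level linear program does the arithmetic. In (P), the consumers act independently and each only picks a product, so the computation must come from the dualized moment constraint and fit into two or three characteristics.

Our contributions are as follows.

- We show that $\Phi$ reproduces any max–min circuit that has a suitable geometric layout (Theorem 3.3).
- With a mean constraint, (P) is polynomially solvable for $\ell=1$ and NP-hard for $\ell=2$. For $\ell=2$ and each fixed $d$, the factor $\varepsilon^{-d}$ in the cost of a grid search over multipliers has the optimal exponent under SETH (Theorems 2.4 and 4.2).
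- With a mean constraint and $\ell=3$, enumeration is optimal under ETH up to a constant factor in the exponent, both for few tastes and for few products (Theorem 5.3). Unconditionally, the set of optimal prices can have at least $(K/(2\nu))^{\nu/2-1}$ connected components (Theorem 5.4).

Section 2 gives the upper bounds used for comparison. Section 3 converts circuits into pricing problems. Sections 4 and 5 treat two and three characteristics. Section 6 covers other price sets and ambiguity sets, and Section 7 concludes.

**Notations.** All data are rational, $L$ is the encoding length of an instance, and $e$ is the vector of ones. Solving (P) means computing $v^*$, and solving it to accuracy $\varepsilon$ means computing $v^*$ within $\varepsilon$. Our algorithms also return prices. Since $\vartheta(p)$ is the value of a linear program, our lower bounds also apply to finding optimal or $\varepsilon$-optimal prices of polynomial encoding length.

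Let $\gamma$ be the largest number such that $\mathbb E_F[\Psi]\le-\gamma e$ for some distribution $F$ on $\Xi$. Under the Slater condition $\gamma>0$, we put $\kappa:=\max_i\|\Psi(\xi^i)\|_\infty/\gamma$.

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ algorithm. SETH implies that, for every $\delta>0$, CNF-SAT has no algorithm with running time $2^{(1-\delta)n}$ times a polynomial in the formula length [11, 12].

## 2. Properties.

In this section, we give three upper bounds. Let $o_i$ be the best utility that taste $\xi^i$ can get from a rival or from not buying. Put

$$q_j=p_j-c_j,\qquad \bar q_j=\bar p_j-c_j,\qquad s_{ij}=(\xi^i)^\top x_j-c_j-o_i,\qquad s_{i0}=q_0=0.$$

Consumer $i$ then maximizes the net utility $s_{ij}-q_j$ over $j\in\{0,\dots,K\}$.

The first bound rests on a cell count familiar from tropical geometry [6]; see [13] for such price complexes.

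**PROPOSITION 2.1.** *Problem (P) can be solved in time $\binom{K+\nu}{K}L^{O(1)}$. This is at most $\min\{L^{\nu},L^{K},2^{K+\nu}\}\,L^{O(1)}$.*

*Proof.* Among tied options, the largest $q_j$ belongs to the largest $s_{ij}$. Hence each consumer may break ties by a priority order that does not depend on $q$. Call the resulting list of choices $(j_i)$ the pattern at $q$.

Suppose that the patterns $(j_i)$ at $q$ and $(j_i')$ at $q'$ use every option equally often. Then

$$\sum_i\big[(s_{ij_i}-q_{j_i})-(s_{ij'_i}-q_{j'_i})\big]=\sum_i\big[(s_{ij_i}-q'_{j_i})-(s_{ij'_i}-q'_{j'_i})\big].$$

The terms on the left are nonnegative and those on the right are nonpositive, so all vanish. The priority orders then give $j_i=j_i'$ for all $i$. Thus there are at most $\binom{K+\nu}{K}$ patterns.

List them by adding one consumer at a time, testing each extension by a system of weak and strict linear inequalities. For each pattern, maximize $t$ subject to $0\le q\le\bar q$, $\Lambda\ge0$, optimality of each $j_i$, and $t\le q_{j_i}+\Lambda^\top\Psi(\xi^i)$ for all $i$. The largest value of these linear programs is $v^*$. ∎

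Next we show that the problem is easy for a fixed multiplier. Put $\psi_i=\Lambda^\top\Psi(\xi^i)$, order the tastes so that $\psi_1\le\dots\le\psi_\nu$, and let $\psi_{\nu+1}=+\infty$. Starting from $R_{0j}=-\infty$, define

$$U_i=\max_{1\le j\le K}\big\{s_{ij}-\max\{R_{i-1,j},-\psi_i\}\big\},\qquad R_{ij}=\max\{R_{i-1,j},\,s_{ij}-U_i\}. \tag{2.1}$$

**LEMMA 2.2.** *We have*

$$\Phi(\Lambda)=\max_{0\le n\le\nu}\min\Big\{\psi_{n+1},\ \min_{i\le n}U_i,\ \min_{1\le j\le K}(\bar q_j-R_{nj})\Big\}, \tag{2.2}$$

*and a price attaining $\Phi(\Lambda)$ can be computed in polynomial time.*

*Proof.* Let $t=\varphi(p,\Lambda)$, and let $n$ be the number of indices with $\psi_i<t$. Then $t\le\psi_{n+1}$, and each consumer $i\le n$ buys from the firm at a margin of at least $t-\psi_i$. If $q_j\ge t+R_{i-1,j}$ for all $j$, her net utility is at most $U_i-t$. This implies $U_i\ge t$ and $q_j\ge t+R_{ij}$ for all $j$. By induction, $t$ is at most the $n$th term of (2.2).

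Conversely, let $t$ be the $n$th term and put $q_j=\max\{0,t+R_{nj}\}\le\bar q_j$. We must show that $H(p,\xi^i)\ge t-\psi_i$. Since $H\geq0$, we may assume $t>\psi_i$, so that $i\le n$. Let $j$ attain $U_i$. Then

$$R_{ij}=s_{ij}-U_i\ge-\psi_i. \tag{2.3}$$

For $k>i$ we have $s_{kj}-U_k\le\max\{R_{k-1,j},-\psi_k\}=R_{k-1,j}$, and so $R_{nj}=R_{ij}$. Product $j$ therefore has margin $t+R_{ij}\ge t-\psi_i$ and gives net utility $U_i-t\ge0$. Any product $j'$ gives at most $s_{ij'}-t-R_{nj'}\le U_i-t$. ∎

**PROPOSITION 2.3.** *Fix $d$. If $\bar q\le e$, $\gamma>0$ and $0<\varepsilon<1$, then (P) can be solved to accuracy $\varepsilon$ in time $(\kappa/\varepsilon)^d(L+\log(1/\varepsilon))^{O(1)}$.*

*Proof.* We have $v^*\geq 0$ and $\Phi(\Lambda)\le1-\gamma\|\Lambda\|_1$ for $\Lambda\ge0$. Hence every optimal multiplier lies in $[0,1/\gamma]^d$. Also, $\Phi$ is $\kappa\gamma$-Lipschitz in the $1$-norm. Apply Lemma 2.2 on a grid of mesh $\varepsilon/(d\kappa\gamma)$. ∎

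**THEOREM 2.4.** *With $\ell=1$ and a mean constraint, (P) can be solved in polynomial time.*

*Proof.* Let $\xi^1<\dots<\xi^\nu$. Then $\psi_i=\Lambda(\xi^i-\mu)$ is correctly ordered for every $\Lambda\ge0$. We claim that, for $i\ge2$,

$$U_i=\max_j\min\{s_{ij}+\psi_i,\ U_{i-1}+(\xi^i-\xi^{i-1})x_j\}. \tag{2.4}$$

Since $R_{i-1,j}\ge s_{i-1,j}-U_{i-1}$, each term of (2.4) is at least the corresponding term of (2.1). Let $j'$ attain $U_{i-1}$ in (2.1).

*Case 1: $x_j\ge x_{j'}$.* For $k\le i-1$, (2.3) gives

$$s_{i-1,j}-s_{kj}\ge s_{i-1,j'}-s_{kj'}\ge U_{i-1}-U_k.$$

Hence $R_{i-1,j}=s_{i-1,j}-U_{i-1}$, and the two $j$th terms agree.

*Case 2: $x_j<x_{j'}$.* The $j$th term of (2.4) is at most $U_{i-1}+(\xi^i-\xi^{i-1})x_{j'}$. This is the term of (2.1) for $j'$, because $R_{i-1,j'}\ge-\psi_{i-1}\ge-\psi_i$. The claim follows.

Thus $U_i-\psi_i=\phi_i(U_{i-1}-\psi_i)$, where $\phi_i(y)=\max_j\min\{s_{ij},y+(\xi^i-\xi^{i-1})x_j\}$ is nondecreasing and has at most $K^2$ breakpoints. The function $U_1-\psi_1$ is constant in $\Lambda$. By induction, $U_{i-1}-\psi_i$ is strictly decreasing in $\Lambda$ and $U_i-\psi_i$ is nonincreasing. Each step therefore adds at most $K^2$ breakpoints.

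Every affine piece of $U_i$ is some $\psi_k$ plus a signed sum of at most $2\nu$ entries of $(s_{ij})$. So all pieces can be computed in polynomial time. Since $R_{nj}=\max_{i\le n}(s_{ij}-U_i)$, formula (2.2) yields a polynomial list of lines that contains every piece of $\Phi$. The maximum of $\Phi$ is attained at $0$ or at a crossing of two of these lines. ∎

## 3. Circuit reformulation.

In this section, we turn circuits into instances of (P). The inequality $\varphi(p,\Lambda)\ge v$ requires a margin of at least $v-\Lambda^\top\Psi(\xi^i)$ from consumer $i$. She picks the best product that meets this requirement, which computes a maximum. A product must not attract any consumer whose requirement it fails, which bounds its discount by a minimum.

**DEFINITION 3.1 (circuit).** A *circuit* in the variables $z_1,\dots,z_d$ is a finite acyclic digraph whose nodes are *consumers* and *products*, with the following properties.

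- Each arc $v\to w$ joins a consumer and a product and has a rational weight $a_{vw}\in[-4,4]$.
- Every consumer has a predecessor.
- A product without predecessors is an *input*. It has a label in $\{\pm z_1,\dots,\pm z_d\}$, and all $2d$ labels occur. Its only arc has weight $0$ and leads to a consumer with no other predecessor, called a *source* with that label.
- Some of the other products are designated as *outputs*.

The value $f_j(z)$ of an input is its label. For a consumer $i$ and a non-input product $j$, put

$$f_i(z)=\max_{j\to i}\{f_j(z)+a_{ji}\},\qquad f_j(z)=\min_{i\to j}\{f_i(z)+a_{ij}\}.$$

The value of the circuit is $f(z)=\min\{1-\|z\|_\infty,\ \min_{j\text{ output}}f_j(z)\}$.

**DEFINITION 3.2 (layout).** Let $\mu=d+\frac12$. A *layout* in $\mathbb R^\ell$ assigns $(\xi^i,W_i)\in\mathbb Z^{\ell}\times\mathbb Z$ with $\xi^i\ge e$ to each consumer, and $(x_j,P_j)\in\mathbb Z^\ell\times\mathbb Z$ to each product, such that:

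(i) the slack $\sigma_{ij}=W_i+P_j-(\xi^i)^\top x_j$ is $0$ if $i$ and $j$ are adjacent, and at least $1$ otherwise;

(ii) $\xi_1^{i'}\ge\xi_1^i+1$ whenever $i\to j\to i'$;

(iii) a source with label $\pm z_k$ has $\xi_1^i=\mu\pm(k-\frac12)$;

(iv) either (a) the neighbors of each product have affinely independent vectors $\xi^i$, or (b) all arcs at sources have weight $0$, and the neighbors of each other consumer have affinely independent vectors $x_j$.

The *size* $N$ is an upper bound on the number of nodes and on the absolute values of these integers.

**THEOREM 3.3.** *Fix $d$ and $\ell$, and let $\Psi_k(\xi)=(\xi_1-\mu)^{2k-1}$ for $k=1,\dots,d$. Given a circuit with a layout of size $N$ in $\mathbb R^\ell$, one can compute the following in time polynomial in $N$ and the encoding length of the weights:*

- *an instance of (P) with one taste per consumer, one product of the firm per product node, $\bar q\le e$ and $\kappa\le N^{O(1)}$;*
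- *a rational $\rho\ge N^{-O(1)}$, and an affine bijection $\Lambda(\cdot)$ of $\mathbb R^d$ with $\Lambda(z)\geq0$ for $\|z\|_\infty\le2$.*

*For all $z\in\mathbb R^d$ and $t\ge-1$, these satisfy*

$$\Phi(\Lambda(z))\ge\tfrac18+\rho t\iff f(z)\ge t. \tag{3.1}$$

*In particular, if $\max f\ge-1$, then $v^*=\frac18+\rho\max f$, and the optimal multipliers are the images of the maximizers of $f$.*

*Proof.* *Step 1: tastes and characteristics.* Add $2(N+2)$ to the first coordinate of each $x_j$, add $N+2$ to each $P_j$, and add $(N+2)(2\xi^i_1-1)$ to each $W_i$. This preserves (i)–(iv) and gives $W_i,P_j\ge2$.

For a small $\rho>0$, perturb the layout so that

$$\sigma_{ij}=-\rho a_{ji}\ \text{ if } j\to i,\qquad \sigma_{ij}=\rho a_{ij}\ \text{ if } i\to j. \tag{3.2}$$

In case (a), we move $(x_j,P_j)$ separately for each product. In case (b), we move $(\xi^i,W_i)$ separately for each consumer that is not a source. Each move solves an integer linear system of full row rank in $\ell+1$ unknowns. By Cramer's rule, it can be chosen of norm at most $\rho N^{O(1)}$.

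Thus a sufficiently small inverse polynomial $\rho$ ensures that each coordinate moves by at most $\frac14$, and that $\sigma_{ij}\ge\frac12$ for nonadjacent pairs. We keep the same symbols for the perturbed data. The sources have not moved. Coinciding tastes, if any, do not affect the argument.

*Step 2: costs and price bounds.* Let $G=(N+d+1)^{2d}$, which bounds $\|\Psi(\xi^i)\|_\infty$. Put

$$\theta=\frac1{16dG},\qquad r_i=\frac18-\theta e^\top\Psi(\xi^i)\in\Big[\frac1{16},\frac3{16}\Big].$$

The derivative of $e^\top\Psi$ in $\xi_1$ is at least $1$. Hence $r_i-r_{i'}\ge\theta/2$ whenever $i\to j\to i'$.

Let $\hat q_j=r_i$ if $j$ is an input with source $i$, and let $\hat q_j=\min_{i\to j}r_i-\theta/4$ otherwise. Then $\hat q_j\in[\frac1{32},\frac3{16}]$. For a non-input product $j$,

$$\hat q_j\le r_i-\theta/4\ \text{ if } i\to j,\qquad \hat q_j\ge r_i+\theta/4\ \text{ if } j\to i. \tag{3.3}$$

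Put $B=4N+3$. Let $\beta_j=1$ for inputs, $\beta_j=0$ for outputs, and $\beta_j=B$ for the other products. Define

$$c_j=P_j-\hat q_j,\qquad \bar p_j=P_j+\rho\beta_j.$$

Add one rival product with characteristics $0$ and price $1$. Nobody buys it.

*Step 3: multipliers.* The matrix $V=((k-\frac12)^{2l-1})_{k,l=1}^d$ is a row-scaled Vandermonde matrix, so it is invertible. Put

$$\Lambda(z)=\theta e+\rho V^{-1}z,\qquad \zeta_i(z)=\Psi(\xi^i)^\top V^{-1}z.$$

By (iii) and the oddness of the powers, $\zeta_i(z)$ equals the label of $i$ when $i$ is a source. Let $Z=1+2dG\|V^{-1}\|_\infty$. Then $|t-\zeta_i(z)|\le Z$ whenever $|t|\le1$ and $\|z\|_\infty\le2$. Decrease $\rho$, keeping it inverse polynomial, so that

$$\rho(B+Z+4)<\theta/4. \tag{3.4}$$

Now $\bar q\le e$, and $\Lambda(z)\ge0$ for $\|z\|_\infty\le2$. The point mass at a source with label $-z_1$ shows that $\gamma\ge2^{1-2d}$, so $\kappa\le N^{O(1)}$.

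Write $p_j=P_j-\rho y_j$. Product $j$ then has margin $\hat q_j-\rho y_j$, and feasibility of $p$ means $-\beta_j\le y_j\le\hat q_j/\rho$. By (3.2), consumer $i$ has utility

$$W_i+\rho(y_j+a_{ji})\ \text{ if } j\to i,\qquad W_i+\rho(y_j-a_{ij})\ \text{ if } i\to j. \tag{3.5}$$

At a feasible price, each predecessor gives her more than $W_i-\frac14>0$. A nonadjacent product gives at most $W_i-\frac12+\frac3{16}$. Hence she always buys an adjacent product. By (3.3) and (3.4), each of her successors has margin less than $r_i-\rho Z$. Finally, $\varphi(p,\Lambda(z))\ge\frac18+\rho t$ is equivalent to

$$H(p,\xi^i)\ge r_i+\rho(t-\zeta_i(z))\quad\text{for all }i. \tag{3.6}$$

*Step 4: necessity.* Suppose that $p\in\mathcal P$ satisfies (3.6) with $t\ge-1$. Every product adjacent to a source $i$ has margin at most $r_i+\rho$. So $t\le1+\zeta_i(z)$ for every source, that is, $t\le1-\|z\|_\infty$. In particular, $|t|\le1$ and $\|z\|_\infty\le2$.

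The right side of (3.6) is therefore at least $r_i-\rho Z$, and each consumer $i$ must buy a predecessor $j(i)$. Write her utility as $W_i+\rho y_i$. By (3.5),

$$y_i=y_{j(i)}+a_{j(i)i},\qquad y_j\le y_i+a_{ij}\ \text{ whenever } i\to j.$$

For an input $j$, (3.6) at its source gives $y_j\le f_j(z)-t$. Induction in topological order gives $y_v\le f_v(z)-t$ at every node $v$. An output has $y_j\ge0$, and so $f_j(z)\geq t$. Thus $f(z)\ge t$.

*Step 5: sufficiency.* Suppose that $f(z)\ge t\ge-1$. Again $|t|\le1$ and $\|z\|_\infty\le2$. Put $y_j=f_j(z)-t$. Then $|y_j|\le B$ and $y_j\ge-\beta_j$, so $p\in\mathcal P$.

By (3.5), the best predecessor of consumer $i$ gives utility $W_i+\rho(f_i(z)-t)$, and no successor gives more. If $i$ is a source, the margin of this predecessor equals the right side of (3.6). Otherwise it exceeds $r_i+\rho Z$, by (3.3) and (3.4). Hence (3.6) holds. ∎

For $d=1$, the ambiguity set in Theorem 3.3 is the mean constraint $\mathbb E_F[\xi_1]\le\frac32$.

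## 4. Two characteristics.

In this section, we encode satisfiability in the plane. Circuits have no negation, so we carry each signal together with its negative, as in double-rail logic [9]. Updating one such pair would make wires cross. We avoid crossings by keeping a row of alternating copies $y,-y,y,\dots$, which loses only one entry per step.

Define maps of $[-1,1]$ into itself by $g_0(y)=y$ and $g_i(y)=|g_{i-1}(y)|-2^{-i}$. Consider a CNF formula in $dn$ variables $X_{k,i}$, where $1\le k\le d$ and $0\le i<n$. Give the literal $X_{k,i}$ the value $g_i(z_k)$, and give its negation the value $-g_i(z_k)$.

**LEMMA 4.1.** *One can construct in polynomial time a circuit with a layout of polynomial size in $\mathbb R^2$ and one output per clause. For $\|z\|_\infty\le1$, each output equals the largest value of a literal in its clause.*

*Proof.* Let $C$ be $n$ times the number of literal occurrences. Place a consumer at each pair $\xi=(r,s)$ of positive integers with $r+s\le 2d+n+C$, and let $W=r^2+rs+s^2$. Call $r$ the row and $s$ the column. For $r\geq2$, the first and second *parents* of $(r,s)$ are $(r-1,s)$ and $(r-1,s+1)$.

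A product is specified by its slack as a function of the taste. Any integer quadratic polynomial with the same quadratic part as $W$ may be used. In terms of the displacement $(\Delta_1,\Delta_2)$ from $(r,s)$, we use

$$\Delta_1^2+\Delta_1\Delta_2+\Delta_2^2\qquad\text{and}\qquad \Delta_1^2+\Delta_1\Delta_2+\Delta_2^2+\Delta_1.$$

The first vanishes only at $(r,s)$, and serves for inputs and outputs. The second equals $\Delta_2^2$ for $\Delta_1=0$, and $\Delta_2^2-\Delta_2$ for $\Delta_1=-1$. For other integers $\Delta_1$ it is at least $\frac34\Delta_1^2+\Delta_1\ge1$. It thus vanishes exactly at $(r,s)$ and its parents. A product of this second type receives arcs from both parents and sends an arc to $(r,s)$.

Sources will lie only in rows $1,\dots,2d$, with the labels prescribed by (iii). Conditions (i)–(iii) and (iv)(a) then hold.

Suppose that the parents have values $A$ and $A'$ with $|A-A'|\le4$, and let $|a|\le4$. One product gives the consumer the value $\min\{A,A'\}+a$, or the value $\min\{A,A'+4\}+a=A+a$. Two products give $\max\{A,A'\}+a$. For $\|z\|_\infty\le1$, all consumer values below lie in $[-3,1]$, so these operations are available. Any consumer not specified below copies her first parent.

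Assign $n$ consecutive columns among the first $C$ to each literal occurrence, with the blocks of one clause next to each other. In the remaining columns, make all consumers in rows $1,\dots,2d$ sources, so that all labels occur.

Consider a block for a literal of $X_{k,i}$. We arrange that its entries in row $2d$ alternate between $z_k$ and $-z_k$. To do so, in each column we use sources from row $1$ through the row with the desired label, and copy afterwards.

Two neighbors with values $\pm g_{h-1}(z_k)$ can produce either of

$$g_h=\max\{g_{h-1},-g_{h-1}\}-2^{-h},\qquad -g_h=\min\{g_{h-1},-g_{h-1}\}+2^{-h}.$$

Hence, for $h=0,\dots,i$, we can make the first $n-h$ entries of the block in row $2d+h$ alternate between $\pm g_h(z_k)$, starting with either sign. At $h=i$, choose the sign so that the first entry is the value of the literal. Copy this entry to row $2d+n$.

In row $2d+n$, every consumer outside the first columns of the blocks subtracts $2$ from her first parent. Her value is then at most $-1$. In later rows, every consumer takes the maximum of her parents. If a clause occupies columns $s,\dots,s+w$, then consumer $(2d+n+w,s)$ holds the largest value of its literals. Attach an output to her with weight $0$. ∎

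**THEOREM 4.2.** *Let $\ell=2$ and $\bar q\le e$, and let the Slater condition hold.*

*(i) With a mean constraint, deciding whether $v^*>\frac18$ is NP-hard.*

*(ii) Assume SETH, and fix $d\ge1$ and $0<\delta\le d$. No algorithm solves all such instances with $d$ moment inequalities to accuracy $\varepsilon$ in time $\varepsilon^{-(d-\delta)}(L\kappa)^{O(1)}$.*

*Proof.* Use the circuit of Lemma 4.1, for which $f(0)\ge-1$. If $f(z)>0$, then $\|z\|_\infty<1$. Setting $X_{k,i}$ true exactly when $g_i(z_k)>0$ then satisfies the formula.

Conversely, let $\omega_0,\dots,\omega_{n-1}\in\{-1,1\}$. Put $y_n=0$ and $y_{i-1}=\omega_{i-1}(y_i+2^{-i})$. Downward induction gives $|y_i|\le2^{-i}-2^{-n}$, and $\omega_iy_i\ge2^{-n}$ for $i<n$. Moreover, $g_i(y_0)=y_i$. Applying this to each $z_k$ shows that a satisfiable formula has $\max f\ge2^{-n}$.

By Theorem 3.3, $v^*\ge\frac18+\rho2^{-n}$ if the formula is satisfiable, and $v^*\le\frac18$ otherwise. Taking $d=1$ proves (i).

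For (ii), take $\varepsilon=\rho2^{-n}/3$. The quantities $L$, $\kappa$ and $1/\rho$ are polynomial in the formula length. The algorithm would therefore decide formulas on $dn$ variables in time $2^{(1-\delta/d)dn}$ times a polynomial, contrary to SETH. ∎

*Remark 4.3.* Theorem 2.4 shows that two characteristics are necessary in (i), unless P = NP. Proposition 2.3 shows that the exponent $d$ in (ii) is attained. It also shows that, for fixed $d$ and polynomially bounded $\kappa$, hardness can occur only at superpolynomially small accuracy.

## 5. Three characteristics.

In this section, we process many bits with only two consumers, or with only two products. Call $b\in\mathbb Q^n_{++}$ *steep* if $\sum_jb_j\le1$ and $b_j>\sum_{i>j}b_i$ for all $j$. The set $S(b)=\{\omega^\top b:\omega\in\{-1,1\}^n\}$ then has $2^n$ elements.

**LEMMA 5.1.** *Split a steep vector $b$ into consecutive nonempty groups $b^1,\dots,b^k$. If $D_0=z$ and $D_r=\operatorname{dist}(D_{r-1},S(b^r))$, then $D_k=\operatorname{dist}(z,S(b))$.*

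*Proof.* The set $S(b)$ is symmetric, and its positive part is $b_1+S(b_2,\dots,b_n)$, where $S(\emptyset)=\{0\}$. Hence

$$\operatorname{dist}(z,S(b))=\operatorname{dist}\big(\big||z|-b_1\big|,\,S(b_2,\dots,b_n)\big).$$

So $\operatorname{dist}(\cdot,S(b))$ is the composition of the maps $y\mapsto||y|-b_j|$ for $j=1,\dots,n$. The same holds for each group, since each group is steep. ∎

**LEMMA 5.2.** *Let $b,b'\in\mathbb Q^n$ be steep, let $1\le k\le n$, and put $h=2^{\lceil n/k\rceil}$. There are two explicit circuits in one variable, with layouts of size $(kh)^{O(1)}$ in $\mathbb R^3$, such that*

$$f(z)=\min\{1-|z|,\ -\operatorname{dist}(z,S(b)),\ -\operatorname{dist}(z,S(b'))\}\quad\text{for }|z|\le2.$$

*The first has $4k+2$ consumers and at most $2k(2h+1)+4$ products. The second has $4k+4$ products and at most $2k(2h+1)+2$ consumers.*

*Proof.* Let $A=\{a_1<\dots<a_w\}\subset[-1,1]$ be symmetric, and put $a_0=-4$ and $a_{w+1}=4$. For $|y|\le2$ we have $\operatorname{dist}(y,A)\le2$ and

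$$\begin{aligned}-\operatorname{dist}(y,A)&=\max_{1\le l\le w}\min\{y-a_l,\,-y+a_l\},\\ \operatorname{dist}(y,A)&=\max_{0\le l\le w}\min\{y-a_l,\,-y+a_{l+1}\}.\end{aligned} \tag{5.1}$$

Split each of $b$ and $b'$ into $k$ consecutive nonempty groups of at most $\lceil n/k\rceil$ entries. Let $A_1,\dots,A_{2k}$ be the sets $S(\cdot)$ of these groups, in order. Put $\pi(r)=r-1$, except that $\pi(k+1)=0$. Define $D_0=z$ and $D_r=\operatorname{dist}(D_{\pi(r)},A_r)$. By Lemma 5.1, the outputs we need are $-D_k$ and $-D_{2k}$.

*Stage* $r$ consists of positions $2r+1$ and $2r+2$, which will carry $-D_r$ and $D_r$. A consumer at position $\tau$ has $\xi=(\tau,\tau^2,\tau^3)$ and $W=\tau^4$. Positions $1$ and $2$ each hold one source, with labels $-z$ and $z$.

Every monic integer quartic in $\tau$ is the slack of some product. An input or output attached at position $i$ has slack $(\tau-i)^4$. All other products have slacks of the form

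$$\chi_{i,r}(\tau)=(\tau-i)^2(\tau-2r-1)(\tau-2r-2).$$

This polynomial vanishes at position $i$ and on stage $r$, and is at least $1$ at all other integers. This is the classical argument for the faces of cyclic polytopes [8].

*First circuit.* Put one consumer at each position. For position $i$ of stage $r\ge1$, create one product with slack $\chi_{i,\pi(r)}$ for each minimum in the appropriate line of (5.1). It receives arcs from the two consumers of stage $\pi(r)$, with the weights in (5.1), and sends an arc of weight $0$ to position $i$. Attach outputs, with weight $0$, at positions $2k+1$ and $4k+1$. Three distinct points of the curve are affinely independent, so (iv)(a) holds.

*Second circuit.* Negating (5.1) writes each of $\pm D_r$ as a minimum of maxima of two terms. At each position of stage $r\geq1$, put one consumer for each of these maxima.

For each of the two positions $i$ of stage $\pi(r)$, create one product with slack $\chi_{i,r}$. It receives arcs of weight $0$ from all consumers at position $i$, and so computes the value carried by that position. It sends arcs to all consumers of stage $r$, with the weights in the negated form of (5.1). The two outputs receive arcs of weight $0$ from all consumers at positions $2k+1$ and $4k+1$, respectively.

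We check (iv)(b). All arcs at sources have weight $0$. Any other consumer, say at position $i$, has two predecessors and at most one successor. Suppose that $\sum_j\alpha_j=0$ and $\sum_j\alpha_jx_j=0$ over these neighbors. The same combination of their slack polynomials is then constant. It vanishes at $i$, so it is zero. At the other position of her stage, both predecessor polynomials vanish and the successor polynomial does not. Thus the successor has coefficient $0$. The two predecessor polynomials are distinct, so their coefficients are $0$ as well.

In both circuits, every path $i\to j\to i'$ leads to a later stage. Conditions (i)–(iii) and the node counts follow from the construction. ∎

PARTITION asks whether positive integers $w_1,\dots,w_n$ admit signs $\omega$ with $\omega^\top w=0$. Under ETH, there is a $\delta_0>0$ such that this problem has no $O(2^{\delta_0n})$ algorithm for numbers of $O(n)$ bits. Indeed, by the sparsification lemma [12], ETH excludes, for some $\delta_1>0$, an $O(2^{\delta_1M})$ algorithm for 3-SAT with $M$ variables and clauses in total. The reduction in [4, Section 34.5.5] gives a subset sum instance with $2M$ numbers of $M$ decimal digits. Two further numbers turn it into PARTITION.

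We now prove the main result of this section. Grouping the variables to obtain a parameterized bound is standard; see [17].

**THEOREM 5.3.** *Assume ETH. There are constants $\delta>0$ and $s_0$ such that the following hold for (P) with $\ell=3$ and a mean constraint.*

*(i) For no fixed $s\ge s_0$ can all instances with $\nu\le s$ be solved in time $O(L^{\delta s})$.*

*(ii) For no fixed $s\ge s_0$ can all instances with $K\le s$ be solved in time $O(L^{\delta s})$.*

*(iii) No algorithm solves all instances in time $2^{\delta(K+\nu)}L^{O(1)}$.*

*Proof.* Given an instance $w$ of PARTITION, put

$$\eta=4^{-n-1}\Big/\sum_jw_j,\qquad b_j=4^{-j},\qquad b'_j=b_j+\eta w_j.$$

Both $b$ and $b'$ are steep. For distinct sign vectors $\omega$ and $\omega'$,

$$|\omega^\top b-\omega'^\top b'|\ge2\cdot4^{-n}-4^{-n-1}\ge\eta.$$

For $\omega=\omega'$, this distance equals $\eta|\omega^\top w|$. Hence $S(b)$ and $S(b')$ meet if a partition exists, and are at distance at least $\eta$ otherwise.

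For the circuits of Lemma 5.2, we get $\max f=0$ in the first case and $-1\le\max f\le-\eta/2$ in the second. By Theorem 3.3,

$$v^*=\tfrac18\ \text{ if a partition exists},\qquad v^*\le\tfrac18-\tfrac{\rho\eta}2\ \text{ otherwise}. \tag{5.2}$$

Both $L$ and the construction time are at most $(n2^{n/k})^{C}$, for an absolute constant $C$.

For (i) and (ii), let $k=\lfloor s/4\rfloor-1$, and use the first and the second circuit, respectively. For large $s$ we have $4k+4\le s\le8k$. The supposed algorithm would decide PARTITION in time $2^{Cn\max\{1/k,\,8\delta\}}n^{O(1)}$. This is $O(2^{\delta_0n})$ when $s_0$ is large and $\delta$ is small.

For (iii), use the first circuit with $k=n$. Then $K+\nu\le14n+6$ and $L=n^{O(1)}$. Any $\delta<\delta_0/14$ gives a contradiction. ∎

Each of the three bounds matches Proposition 2.1 up to the constant in the exponent. The same construction gives an obstruction that needs no complexity assumption.

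**THEOREM 5.4.** *Let $k\ge1$, and let $h\ge2$ be a power of two. There is an instance with $\ell=3$, a mean constraint, $\nu=2k+2$ and $K=k(2h+1)+3$ that has exactly*

$$h^k\ge\big(K/(2\nu)\big)^{\nu/2-1}$$

*optimal multipliers. Its set of optimal prices has at least $h^k$ connected components. Every cover of $\mathcal P\times\mathbb R_+$ by convex subsets on which $\varphi$ is concave has at least $h^k$ members.*

*Proof.* Take $n=k\log_2h$ and $b_j=4^{-j}$. Use the first circuit of Lemma 5.2, without the stages and the output for $b'$. The maximizers of $f$ are the $h^k$ points of $S(b)$, so Theorem 3.3 gives the first claim.

For each optimal multiplier $\Lambda$, the set $\{p\in\mathcal P:\varphi(p,\Lambda)\ge v^*\}$ is nonempty and closed. These sets cover the optimal prices. If two of them met, concavity of $\varphi(p,\cdot)$ would give an interval of optimal multipliers. Hence they are disjoint, which proves the second claim.

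Likewise, a convex set on which $\varphi$ is concave cannot contain two maximizers of $\varphi$ with different multipliers. This proves the last claim. ∎

## 6. Other price sets and ambiguity sets.

The examples in [14] use a cube of prices and two ambiguity sets with second-order information. The first is that of Delage and Ye [5]:

$$(\mathbb E_F[\xi]-\bar\mu)^\top\Sigma^{-1}(\mathbb E_F[\xi]-\bar\mu)\le\gamma_1,\qquad \mathbb E_F[(\xi-\bar\mu)(\xi-\bar\mu)^\top]\preceq\gamma_2\Sigma. \tag{6.1}$$

The second, taken in [14, Example 3.2] from Guo, Xu and Zhang [7], is

$$\mathbb E_F[\xi]\le\bar\mu+\gamma_1e,\qquad \mathbb E_F[(\xi-\bar\mu)^\top\Sigma^{-1}(\xi-\bar\mu)]\le\gamma_2. \tag{6.2}$$

**PROPOSITION 6.1.** *NP-hardness for $\ell=2$ and Theorem 5.3 remain valid if the mean constraint is replaced by (6.1) or (6.2), with the parameters given in the input. They also remain valid for a cube $\mathcal P=[1,M]^K$, with $M$ given in the input.*

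*Proof.* We modify the instances constructed above. For (6.2), take $\bar\mu_1=1$, $\gamma_1=\frac12$ and $\Sigma=I$. Choose the other entries of $\bar\mu$, and then $\gamma_2$, so large that every constraint except $\mathbb E_F[\xi_1]\le\frac32$ is redundant.

For (6.1), let $\bar\mu$ be the taste of a source with $\xi_1=1$. Note that every taste has $\xi_1\geq1$. Let $D\ge1$ be a rational bound on the diameter of $\Xi$, and let $0<\alpha<1$. Put

$$\gamma_1=\tfrac14,\qquad\gamma_2=D^2,\qquad\Sigma=\operatorname{diag}(1,\,4D^2/\alpha,\dots,4D^2/\alpha).$$

The second constraint in (6.1) is redundant, and the first implies $\mathbb E_F[\xi_1]\le\frac32$. Conversely, suppose that $F$ satisfies the mean constraint. Its mixture with weight $\alpha$ on the point $\bar\mu$ satisfies (6.1), since $(1-\alpha)^2/4+\alpha/4\le\frac14$.

As $0\le H\le1$, the optimal value changes by at most $\alpha$. Take $\alpha$ to be one third of the gap in the proof of Theorem 4.2 or in (5.2). Its encoding length is polynomial.

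For the cube, note that $c_j>1$, and take $M\ge\max_j\bar p_j$. For each $j$, add a rival product with characteristics $x_j$ and price $\bar p_j$. This leaves $H$ unchanged on the original box.

Given $p$ in the cube, first raise each price below $c_j$ to $c_j$. A consumer who yielded a nonnegative profit keeps her option, and all others now yield at least $0$. Then lower each price above $\bar p_j$ to $\bar p_j$. Because of the rival copies, this can only enlarge each set of utility-maximizing options. Neither step decreases $H$, so the optimal value is unchanged. ∎

## 7. Conclusions.

We have shown that the multiplier of a single mean constraint can encode a hard combinatorial search. For problem (P), tractability ends between one and two characteristics, unless P = NP. With three characteristics, the enumeration in [14] can be improved under ETH by at most a constant factor in the exponent when the number of tastes is fixed. With $d$ moment inequalities, the best exponent of $1/\varepsilon$ is $d$ under SETH.

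Some cases remain open. We do not know whether Theorem 5.3 holds with two characteristics. Our constructions use a finite support and do not address convex supports. Finally, the experiments in [14] use one characteristic together with a random intercept and a random price coefficient. That case is covered neither by Theorem 2.4 nor by our lower bounds.
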